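# Asymptotic efficiency of nested aggregation of experts for noiseless Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested aggregation compresses each sub-dataset of a Gaussian process regression to the values of its local predictor at a few inducing points. The existing consistency proofs compare the result with a single expert. In this paper, we ask how much the compression actually loses when the observations are noiseless and are allocated to the experts at random. For Matérn covariance functions of smoothness $\nu>1$ in dimension $D$ (with $\nu$ a half-integer if $D=1$), we prove that asymptotically it loses nothing. If each expert reports only its prediction at the test point, the ratio of the mean squared error to that of the exact regression tends to one in probability whenever the number $p$ of experts diverges. The best single expert is worse by a factor of at least $p^{2(\nu-1)/D-o(1)}$. With random inducing points chosen independently of the test point, the error has the same order as that of the best linear sketch of the same dimension. We also construct inputs and a partition for which nested aggregation attains only the nearest-neighbor rate.

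**Keywords** Gaussian process regression · Aggregation methods · Linear sketching · Asymptotic efficiency · Screening effect

## 1 Introduction

Gaussian process regression (GPR) is a standard method for interpolating spatial data and outputs of computer simulations (Stein 1999). Its exact form, called full GPR, costs $\mathcal O(N^3)$ operations for $N$ observations. Aggregation methods lower this cost by sharing the observations among $p$ experts and combining their predictions (Tresp 2000; Deisenroth and Ng 2015).

Nested pointwise aggregation of experts (NPAE) takes the best linear combination of the local predictions (Rullière et al. 2018). Nakai-Kasai and Tanaka (2022) observed that this amounts to conditioning on a block-diagonal linear sketch of the data, with one row per expert. They generalized the method to nested aggregation of experts using inducing points (NAE-IP). They also characterized the optimal sketch without the block constraint, which is expensive to compute.

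The theory of these methods has centered on consistency (Bachoc et al. 2017, 2021; Nakai-Kasai and Tanaka 2022). Convergence rates are known for other distributed methods with noisy data. Under random splitting, averaging unmodified local posteriors loses the optimal rate (Szabó and van Zanten 2019). The positive results retune the local problems (Zhang et al. 2015; Hadji et al. 2022) or split the data spatially (Szabó et al. 2023).

The sketching formulation suggests a sharper question than consistency. *How much information do the experts' sketches lose, compared with the full data and with the best sketch of the same size?* Noiseless data and random allocation appear to be an unfavorable case. Full GPR owes its accuracy to high-order cancellation among the inputs nearest to the test point. These inputs go to different experts, each of which mixes its one valuable observation with much more distant ones and reports a single number.

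In this paper, we show that the aggregation undoes this mixing. The main results are as follows.

1. If the test point is an inducing point, the error of NAE-IP is $1+o_P(1)$ times that of full GPR, for every sequence $p\to\infty$ with $p\le N$ (Proposition 8). This includes NPAE.
2. If the inducing points are drawn at random from a test region, NAE-IP attains the optimal order among all linear sketches of its dimension (Proposition 10).
3. Comparison with a single expert cannot give the first result (Proposition 11), and that result fails for some designed inputs and partitions (Proposition 12).

To our knowledge, the published literature does not establish even the optimal rate for nested aggregation in this setting. The proofs rest on one observation: the reports of many experts accurately predict the report of a further, unseen expert. In particular, they predict what an actual expert would have reported without its nearest input. The difference from its actual report then isolates the contribution of that input.

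We use the following notation. The symbol $|x|$ is the maximum norm, $B_r(x)=\{y:|y-x|\le r\}$ is a cube of radius $r$, and $B_r=B_r(0)$. For a multi-index $\beta$, $|\beta|$ is its order. The Sobolev norm of order $t$ on $\mathbb R^D$ is $\|\cdot\|_t$, so that $\|\cdot\|_0$ is the $L^2$ norm. A *cutoff at scale $r$* is a smooth function $\zeta$ with $|\partial^\beta\zeta|\le C_\beta r^{-|\beta|}$. Positive constants $c,C$ do not depend on $N$ or $p$. The symbols $O_P$ and $o_P$ refer to the randomness of the points and their allocation as $N\to\infty$.

## 2 Gaussian process regression and aggregation methods

### 2.1 Full GPR

Let $f$ be a centered Gaussian process on $\mathbb R^D$ with a known Matérn covariance function $k(x-x')$ of smoothness $\nu$, normalized by $k(0)=1$. Its reproducing kernel Hilbert space $\mathcal H$ has the inner product

$$\langle\phi,\psi\rangle=\int\lambda(\omega)\hat\phi(\omega)\overline{\hat\psi(\omega)}\,d\omega,\qquad \lambda(\omega)=c_0(2\nu+\omega^{\mathrm T}L\omega)^s,\qquad s=\nu+\frac D2,$$

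where $L$ is positive definite. The norm $\|\cdot\|$ of $\mathcal H$ is equivalent to $\|\cdot\|_s$. We identify bounded linear functionals with their representers.

For a finite set $X$, let $I_Xg$ be the kernel interpolant of $g$ on $X$, with $I_\emptyset=0$. On $\mathcal H$, the operator $I_X$ is an orthogonal projection. Define $e_X^y\in\mathcal H$ by

$$\langle e_X^y,g\rangle=g(y)-I_Xg(y).$$

Given the noiseless observations $z=f(X)$, full GPR predicts $I_Xf(x^*)$ and has mean squared error $v_{\rm full}(x^*)=\|e_X^{x^*}\|^2$. Adding an input $y\notin X$ gives the usual update formula (see Chevalier et al. 2014)

$$I_{X\cup\{y\}}g(\eta)=I_Xg(\eta)+\gamma_X(\eta,y)\{g(y)-I_Xg(y)\},\qquad \gamma_X(\eta,y)=\frac{\langle e_X^\eta,e_X^y\rangle}{\|e_X^y\|^2}.\tag{1}$$

We use three standard facts, for $\nu>1$.

**(F1)** If $\phi\in\mathcal H$ has a zero in every cube of radius $\rho$, then $\|\phi\|_{s-t}\le C\rho^t\|\phi\|$ for $0\le t\le s$.

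Indeed, for small $\rho$, Narcowich et al. (2005) bound the $L^2$ norm of such a function on a unit cube by $C\rho^s$ times its seminorm of order $s$ there. Summing over a tiling gives the case $t=s$, which is trivial for larger $\rho$. Hölder's inequality in the Fourier domain gives the other cases.

**(F2)** If $r\le1$ and $\zeta$ is a cutoff at scale $r$, then

$$\|\zeta\phi\|\le C(\|\phi\|+r^{-s}\|\phi\|_0),\qquad \|\phi\|\le Cr^{-s}\sum_{|\beta|\le\lceil s\rceil}r^{|\beta|}\|\partial^\beta\phi\|_0 .$$

Both follow from the case $r=1$ by rescaling. In particular, a cutoff at scale $r$ supported in a cube of radius $r$ has norm at most $Cr^{-\nu}$. Testing $e_X^y$ against such a function gives

$$\|e_X^y\|\ge c\min\{1,\operatorname{dist}(y,X)\}^\nu.\tag{2}$$

**(F3)** For $x\ne0$, we have $|\partial^\beta k(x)|\le C_\beta|x|^{2\nu-|\beta|}$ when $|\beta|>2\nu$, and the inverse Fourier transform of $\lambda$ satisfies $|\check\lambda(x)|\le C|x|^{-D-2s}$ (Stein 1993, Chap. VI, Sect. 4). If $s$ is an integer, then $\lambda$ is a polynomial and $\check\lambda$ vanishes off the origin.

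### 2.2 Aggregation methods

#### 2.2.1 Problem settings

**Assumption 1** The smoothness satisfies $\nu>1$, and it is a half-integer if $D=1$. The $N$ inputs are drawn independently from a distribution $\pi$ with compact support and bounded density. For a fixed cube $\mathcal T_0$ and some $R_0\in(0,1]$, the density is bounded away from zero within distance $3R_0$ of $\mathcal T_0$. Each input is assigned independently and uniformly to one of $p\le N$ experts.

The assumption covers all the Matérn functions of Nakai-Kasai and Tanaka (2022), which have $\nu=3/2,5/2,\dots$ in our notation. It is in force until Sect. 4.2. We call a point *interior* if it lies within distance $R_0$ of $\mathcal T_0$. We write $X_i$ for the inputs of expert $i$ and put

$$n=N/p,\qquad h=n^{-1/D},\qquad b=N^{-1/D}.$$

Thus $h$ is the typical spacing within one sub-dataset, and $b$ is that of the whole dataset.

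#### 2.2.2 NPAE and NAE-IP

Expert $i$ has a set $\bar X_i$ of $n_u$ inducing points and reports $I_{X_i}f(\eta)$ for $\eta\in\bar X_i$. The reports form a block-diagonal sketch $Az$ of dimension $N_u=pn_u$. NAE-IP predicts $\mathrm E[f(x^*)\mid Az]$, and we denote its mean squared error by $v_{\mathcal A}(x^*)$.

NPAE is the case $\bar X_i=\{x^*\}$. In the options BT, BT+OT, and BT+NT of Nakai-Kasai and Tanaka (2022), every $\bar X_i$ contains $x^*$. In the options AT and NT, one sketch serves all test points.

To show that our results do not rely on infinite precision, we also allow each report to be perturbed by independent Gaussian noise of variance $\tau^2$. The resulting conditional variance is $v_\tau(x^*)$, and $v_{\rm full}\le v_{\mathcal A}=v_0\le v_\tau$.

#### 2.2.3 Consistency and efficiency

If $x^*$ is an inducing point of every expert, then

$$v_{\mathcal A}(x^*)\le\min_i\|e_{X_i}^{x^*}\|^2.\tag{3}$$

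This inequality underlies the consistency proofs of Bachoc et al. (2017, Proposition 2) and Nakai-Kasai and Tanaka (2022, Proposition 6).

The latter paper measures a sketch by the mean squared difference $\mathcal E$ between its prediction and that of full GPR. At one test point, $\mathcal E=v_{\mathcal A}-v_{\rm full}$. We call the method *asymptotically efficient* if $\mathcal E/v_{\rm full}\to0$ in probability.

## 3 Efficiency of NAE-IP

### 3.1 Reformulation of the error via sketching

Let $\ell$ range over the reported functionals $g\mapsto I_{X_i}g(\eta)$. For $\tau>0$, Gaussian conditioning gives

$$v_\tau(x^*)=\sup\Big\{g(x^*)^2:\|g\|^2+\tau^{-2}\sum_\ell\ell(g)^2\le1\Big\}.$$

For $\tau=0$, the error is the squared distance from $k(\cdot-x^*)$ to the span of these functionals. Hence

$$v_\tau(x^*)\le\sup_{g\in\mathcal G}g(x^*)^2,\qquad \mathcal G=\Big\{g:\|g\|\le1,\ \sum_\ell\ell(g)^2\le\tau^2\Big\},\tag{4}$$

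with equality when $\tau=0$. The same holds for any linear sketch.

We control functions in $\mathcal G$ through norming sets (see Wendland 2005, Chap. 3). Given a degree $M$, cut a cube $B$ into congruent *subcubes*. By Markov's inequality for polynomials, their number can be fixed, depending only on $M$ and $D$, so that

$$\sup_B|P|\le2\max_Y|P|$$

for every polynomial $P$ of degree at most $M$ and every finite $Y\subset B$ meeting all the subcubes. We call such a set $Y$ *norming*. The degree is $\lfloor\nu\rfloor$ unless stated otherwise. We also fix exponents

$$\nu<\nu_1<\nu_2<\min\{\lfloor\nu\rfloor+1,\ \nu+1/2,\ 2\nu-1\}.$$

**Lemma 2** *Let $Y$ be norming in $B=B_r(x)$, let $\phi\in\mathcal H$, and put $S=r^\nu\|\phi\|+\max_Y|\phi|$.*

*(a) We have $|\phi(y)|\le CS(1+|y-x|/r)^{\nu_1}$ for all $y$, and $|\nabla\phi|\le CS/r$ on $B$.*

*(b) If $r\le1$ and $\zeta$ is a cutoff at scale $r$ supported in $B$, then $\|\zeta\phi\|\le Cr^{-\nu}S$.*

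**Proof** Split $\phi=\phi_{\rm lo}+\phi_{\rm hi}$ at frequency $|\omega|=1/r$. By the Cauchy–Schwarz inequality and $\lambda(\omega)\ge c|\omega|^{2s}$, the quantity $Cr^{\nu-t}\|\phi\|$ bounds $\int|\omega|^t|\hat\phi_{\rm hi}|$ for $t<\nu$ and bounds $\int|\omega|^t|\hat\phi_{\rm lo}|$ for $t>\nu$. In particular, $|\phi_{\rm hi}|+r|\nabla\phi_{\rm hi}|\le CS$.

Let $P$ be the Taylor polynomial of $\phi_{\rm lo}$ at $x$ of degree $\lfloor\nu\rfloor$. The corresponding remainder of $e^{\mathrm iu}$ is at most $C|u|^{\nu_1}$, so

$$|\phi_{\rm lo}(y)-P(y)|\le CS(|y-x|/r)^{\nu_1}.$$

It follows that $|P|\le CS$ on $Y$, and hence on $B$. Consequently $|P(y)|\le CS(1+|y-x|/r)^{\lfloor\nu\rfloor}$ everywhere. Taylor's theorem also gives $|\partial^\beta\phi_{\rm lo}|\le C_\beta Sr^{-|\beta|}$ on $B$ for every $\beta$. This proves (a).

For (b), apply the second inequality of (F2) to $\zeta\phi_{\rm lo}$. Apply the first to $\zeta\phi_{\rm hi}$, using $\|\phi_{\rm hi}\|_0\le Cr^s\|\phi\|$. □

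Away from its inputs, an interpolant is much smoother than a general element of $\mathcal H$.

**Lemma 3** *Let $u=\sum_xa_xk(\cdot-x)$ be a finite sum whose centers are at distance at least $d$ from $y$, where $0<d\le1$. Then $|\partial^\beta u(y)|\le C_\beta d^{\nu-|\beta|}\|u\|$ for $|\beta|>2\nu+D/2$.*

**Proof** Let $\chi$ be a cutoff at scale $d$ that vanishes on $B_{d/2}(y)$ and equals one at distance at least $d$ from $y$. Put $G(x)=\chi(x)(\partial^\beta k)(y-x)$. By (F2) and (F3),

$$\|G\|\le Cd^{-s+2\nu-|\beta|+D/2}=Cd^{\nu-|\beta|}.$$

The claim follows from $\langle u,G\rangle=\sum_xa_xG(x)=\partial^\beta u(y)$. □

### 3.2 Localization of an expert's weights

We next show that an expert makes little use of distant inputs. This is a quantitative screening effect (Stein 2002). Exponential decay is known for integer $s$ and quasi-uniform inputs (Hangelbroek et al. 2010; Schäfer et al. 2021). We need fractional $s$ and random inputs, and use a commutator argument in the spirit of Combes and Thomas (1973). Put $\alpha=2s$ if $s$ is an integer, and $\alpha=\nu+D$ otherwise.

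**Lemma 4** *Let $R\le1$, and suppose that a finite set $X$ meets $B_\rho(x)$ for every $x\in B_R(\eta)$. If $G\in\mathcal H$ vanishes on $B_R(\eta)$, then*

$$|I_XG(\eta)|\le C(\rho/R)^\alpha\|e_X^\eta\|\,\|G\|.$$

**Proof** Take $\eta=0$ and write $\psi=e_X^0$, so that $I_XG(0)=-\langle\psi,G\rangle$. We may assume that $\rho/R$ is small enough for $X\cap B_R$ to be norming in $B_R$, since otherwise the Cauchy–Schwarz inequality suffices.

Let $\mathcal I$ be the closed subspace of functions that vanish on $X$ and outside $B_R$. It is stable under multiplication by smooth functions, and (F1) applies to its elements. Let $\psi_0$ be the projection of $\psi$ onto $\mathcal I$. Then $\langle\psi_0,\phi\rangle=\phi(0)$ for $\phi\in\mathcal I$.

Put $J=\lfloor2s\rfloor\ge\alpha$. For a coordinate $x_d$, an integer $1\le m\le J$, and $\phi\in\mathcal I$, integration by parts in $\omega_d$ gives

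$$0=\langle\psi_0,x_d^m\phi\rangle=\sum_{j=0}^m\binom mj\int\big((\mathrm i\partial_d)^j\lambda\big)\,\widehat{x_d^{m-j}\psi_0}\;\overline{\hat\phi}\,d\omega .$$

We have $|\partial_d^j\lambda|\le C(1+|\omega|)^{2s-j}$. By (F1) with $t=j/2$, the $j$th integral is therefore at most $C\rho^j\|x_d^{m-j}\psi_0\|\|\phi\|$ in modulus. Taking $\phi=x_d^m\psi_0$ and using induction on $m$, we obtain

$$\|x_d^m\psi_0\|\le C\rho^m\|\psi\|\qquad(0\le m\le J).\tag{5}$$

By (F1) again, $\|(1+|x|/\rho)^J\psi_0\|_0\le C\rho^s\|\psi\|$. Since $J>D/2$, this implies $\int|\psi_0|\le C\rho^{\nu+D}\|\psi\|$.

Let $\chi$ be a cutoff at scale $R$ that vanishes on $B_{R/8}$ and equals one outside $B_{R/4}$. Write

$$\chi=\sum_d\chi_dx_d^J,\qquad \chi_d=\frac{\chi x_d^J}{\sum_ex_e^{2J}}.$$

Each $R^J\chi_d$ is a cutoff at scale $R$. Thus (F1), (F2), and (5) give $\|\chi\psi_0\|\le C(\rho/R)^J\|\psi\|$.

Now let $G'\in\mathcal H$ vanish on $B_{R/2}$. Its support is separated from that of $(1-\chi)\psi_0$, so (F3) and Lemma 2(a) give

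$$|\langle(1-\chi)\psi_0,G'\rangle|\le C\|G'\|\Big(\int|\psi_0|\Big)\int_{|y|>R/2}\frac{R^\nu(|y|/R)^{\nu_1}}{|y|^{D+2s}}\,dy\le C(\rho/R)^{\nu+D}\|\psi\|\|G'\|.$$

The left-hand side is zero if $s$ is an integer. In either case,

$$|\langle\psi_0,G'\rangle|\le C(\rho/R)^\alpha\|\psi\|\|G'\|.\tag{6}$$

It remains to bound $\phi=\psi-\psi_0$, which vanishes on $X$ and is orthogonal to $\mathcal I$. Let $\zeta$ be a cutoff at scale $R$, supported in $B_R$ and equal to one on $B_{R/2}$. Then $\zeta\phi\in\mathcal I$, and $\|\zeta\phi\|\le C\|\phi\|$ by Lemma 2(b). The function $(1-\zeta)\phi$ vanishes on $X\cup\{0\}$, so it is orthogonal to $\psi$. By (6),

$$\|\phi\|^2=\langle\phi,(1-\zeta)\phi\rangle=-\langle\psi_0,(1-\zeta)\phi\rangle\le C(\rho/R)^\alpha\|\psi\|\|\phi\|.$$

Combining this with (6) for $G'=G$ proves the lemma. □

Call a random finite set $X$ *$n$-regular* if

$$\Pr(X\cap S=\emptyset)\le e^{-n\pi(S)},\qquad \mathrm E\sum_{x_1,\dots,x_j\in X\ \rm distinct}F(x_1,\dots,x_j)\le n^j\int F\,d\pi^{\otimes j}\tag{7}$$

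for all measurable $S$, all $j$, and all measurable $F\ge0$. Each $X_i$ is $n$-regular, as is a Poisson process of intensity $n\pi$. The whole input set is $N$-regular. The next two lemmas hold uniformly over $n\ge1$, $n$-regular sets $X$, and interior points, with $h=n^{-1/D}$.

**Lemma 5** *Let $x_0$ be interior. Then $\|e_X^{x_0}\|=O_P(h^\nu)$ and $h^\nu=O_P(\|e_X^{x_0}\|)$. Moreover, for every $\varepsilon>0$ there is $\theta\in(0,1)$ such that, with probability at least $1-\varepsilon$, the set $X$ misses $B_{2\theta h}(x_0)$ and*

$$|\gamma_X(\eta,y)-1|\le\varepsilon\quad\text{for all }\eta,y\in B_{\theta h}(x_0).$$

**Proof** Fix a large $K$. If $Kh\le R_0$, then $X\cap B_{Kh}(x_0)$ is norming except with probability $Ce^{-cK^D}$. Lemma 2(a), applied to $g-I_Xg$ for $\|g\|\le1$, then gives

$$\|e_X^y\|\le C(Kh)^\nu,\qquad\|e_X^\eta-e_X^y\|\le C(Kh)^{\nu-1}|\eta-y|$$

for $\eta,y\in B_h(x_0)$. If $Kh>R_0$, these bounds follow from $|g|+|\nabla g|\le C\|g\|$.

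Except with probability $CK^{-D}$, the set $X$ also misses $B_{2h/K}(x_0)$. Then (2) gives $\|e_X^y\|\ge c(h/K)^\nu$ on $B_{h/K}(x_0)$. Since

$$|\gamma_X(\eta,y)-1|\le\frac{\|e_X^\eta-e_X^y\|}{\|e_X^y\|},$$

it suffices to take $\theta$ small in terms of $K$ and $\varepsilon$. □

For a functional $\ell(g)=\sum_xw_xg(x)$, define

$$W_{x_0}(\ell)=\sum_x|w_x|\,(1+|x-x_0|/h)^{\nu_2}.$$

Moving $x_0$ by at most $h$ changes this quantity by a bounded factor.

**Lemma 6** *For an interior point $\eta$, the functional $\ell(g)=I_Xg(\eta)$ satisfies $W_\eta(\ell)=O_P(1)$.*

**Proof** Take $\eta=0$. Fix a smooth $\zeta$ supported in $B_1$ with $\zeta(0)=1$. For $x\in X\cup\{0\}$, put

$$\varphi_x(y)=\zeta\Big(\frac{y-x}h\Big)\prod_{x'}\frac{(y-x')^{\mathrm T}(x-x')}{(x-x')^{\mathrm T}(x-x')},\qquad \Lambda_x=\prod_{x'}\frac{C_1h}{|x-x'|}.$$

Both products run over $x'\in X\cup\{0\}$ with $0<|x'-x|\le2h$. The function $\varphi_x$ equals one at $x$ and vanishes on the rest of $X\cup\{0\}$. For a large constant $C_1\ge2$, Leibniz's rule gives $h^{|\beta|}|\partial^\beta\varphi_x|\le C\Lambda_x$ for $|\beta|\le\lceil s\rceil$.

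If $j$ of the supports share a point, each of the corresponding products has at least $j-1$ factors. Since $j\le2^{j-1}$, doubling $C_1$ absorbs the overlap in the Cauchy–Schwarz inequality. Thus (F2) gives, for any $S\subset X\cup\{0\}$ and any signs,

$$\Big\|\sum_{x\in S}\pm\varphi_x\Big\|\le Ch^{-\nu}\Big(\sum_{x\in S}\Lambda_x^2\Big)^{1/2}.\tag{8}$$

Let $0<t<D$. The $t$th power of a factor of $\Lambda_x$ has the form $1+F(x-x')$, where $F\ge0$ is supported in $B_{2h}$ and $\int F\le Ch^D$. Expanding the product and applying (7) bounds its expectation by an exponential series. This yields

$$\mathrm E\Lambda_0^t\le C,\qquad \mathrm E\sum_{x\in X\cap B_R}\Lambda_x^t\le C(R/h)^D\quad(R\ge h).\tag{9}$$

Choose $t=3/2$ if $D\ge2$, and $t=1/2$ if $D=1$. In the first case $\alpha-D/t\ge\nu+D/3$. In the second case $s$ is an integer and $\alpha-D/t=2\nu-1$. Hence $\alpha-D/t>\nu_2$.

Let $S_2=X\cap B_{4h}$, and let $S_l=X\cap(B_{2^lh}\setminus B_{2^{l-1}h})$ for $l\ge3$. Only indices with $2^lh\le C$ occur, because $\pi$ has compact support. Put $R_l=c_12^lh$, with $c_1\le1/4$ so small that $R_l\le R_0$ for these indices. Put $\rho_l=Klh$.

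With probability tending to one as $K\to\infty$, the following two statements hold for all $l$.

- We have $\sum_{x\in S_l}\Lambda_x^t\le Kl^22^{lD}$. This follows from (9) and Markov's inequality.
- If $\rho_l\le R_l$, the hypothesis of Lemma 4 holds for $(\rho_l,R_l)$. By (7) and a union bound over a grid of cubes, it fails with probability at most $C2^{lD}e^{-c(Kl)^D}$.

Let $G_l=\sum_{x\in S_l}\operatorname{sign}(w_x)\varphi_x$. It vanishes at $0$, and on $B_{R_l}$ when $l\ge3$. Use Lemma 4 if $\rho_l\le R_l$, and the Cauchy–Schwarz inequality otherwise (in particular for $l=2$). Together with (8) and $t\le2$, this gives

$$\sum_{x\in S_l}|w_x|=I_XG_l(0)\le C(Kl2^{-l})^\alpha\,h^{-\nu}\|e_X^0\|\,(Kl^22^{lD})^{1/t}.$$

After multiplication by $2^{l\nu_2}$, these bounds are summable in $l$. Lemma 5 completes the proof. □

### 3.3 Prediction of an unseen expert

The next lemma says that the reports of $q$ experts determine that of one more expert to precision $(hq^{-1/D})^\nu$. Its second half is the exchangeability argument for leverage scores (Cohen et al. 2015; Mourtada and Rosasco 2022). Related comparisons between random and optimal information appear in Krieg and Ullrich (2021).

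**Lemma 7** *Let $q\to\infty$, and let $\ell_0,\dots,\ell_q$ be independent and identically distributed functionals with $W_{x_0}(\ell_0)=O_P(1)$. Then, simultaneously for all $g\in\mathcal H$,*

$$\ell_0(g)^2\le O_P\big((hq^{-1/D})^{2\nu}\big)\|g\|^2+\sum_{i=1}^q\ell_i(g)^2 .$$

**Proof** Take $x_0=0$ and fix $\varepsilon>0$. Put $\kappa=\nu_1/\nu-1$ and $\xi=(\varepsilon q)^{-1/D}$, which is eventually at most one. Let $l_*$ be the largest integer with $\xi2^{l_*\kappa}\le1$.

For $0\le l\le l_*$, cut $B_{2^lh}$ into $\lceil\xi^{-1}2^{-l\kappa}\rceil^D$ congruent cubes, and place a norming set of bounded size in each. The union $Y$ of these sets has at most $C\xi^{-D}=C\varepsilon q$ points.

If $\|g\|\le1$ and $g$ vanishes on $Y$, Lemma 2(a) gives

$$|g(x)|\le C(\xi h)^\nu(1+|x|/h)^{\nu_1}\quad\text{for all }x.$$

Inside $B_{2^{l_*}h}$, use the smallest level containing $x$; the cubes at level $l$ have radius at most $\xi h2^{l(1+\kappa)}$. Outside, use any cube of level $l_*$, noting that $\xi2^{l_*\kappa}\ge2^{-\kappa}$. By duality, the space $V=\operatorname{span}\{k(\cdot-y):y\in Y\}$ satisfies

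$$\operatorname{dist}(\ell,V)\le C(\xi h)^\nu W_0(\ell).$$

Choose $K$ with $\Pr(W_0(\ell_0)>K)\le\varepsilon$. Put $\ell_i'=\ell_i$ if $W_0(\ell_i)\le K$, and $\ell_i'=0$ otherwise. Each $\ell_i'$ lies within $d=CK(\xi h)^\nu$ of $V$. Hence the eigenvalues of $T=\sum_{i=0}^q\ell_i'\otimes\ell_i'$ beyond the largest $\dim V$ sum to at most $(q+1)d^2$. With $\mu=d^2/\varepsilon$, we get

$$\sum_{i=0}^q\langle\ell_i',(T+\mu)^{-1}\ell_i'\rangle=\operatorname{Tr}[T(T+\mu)^{-1}]\le\dim V+\varepsilon(q+1)\le C\varepsilon(q+1).$$

The summands are exchangeable, so the one with $i=0$ is at most $1/2$ with probability at least $1-C\varepsilon$. On that event, the Cauchy–Schwarz inequality gives $2\ell_0'(g)^2\le\langle g,(T+\mu)g\rangle$. Therefore

$$\ell_0'(g)^2\le\mu\|g\|^2+\sum_{i=1}^q\ell_i(g)^2 .$$

Finally, $\ell_0'=\ell_0$ with probability at least $1-\varepsilon$. □

We apply the lemma with two reductions.

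*Domination.* Suppose that, apart from an event of vanishing probability, one law is at most a constant multiple of another. Then $O_P$ and $o_P$ statements under the second law also hold under the first. In particular, Lemmas 5 and 6 apply to a Poisson process with a cube of radius $o(h)$ removed.

*Poissonization.* The sub-datasets are independent Poisson processes of intensity $n\pi$, conditioned to have $N$ points in total. Let $B$ be empty or a cube with $N\pi(B)=O(1)$. Condition on the inputs in $B$ and their owners, and suppose that their number $m$ is bounded. For any collection of at most $p/2$ experts, the joint law of the sets $X_i\setminus B$ is then dominated by that of independent Poisson processes on the complement of $B$.

To see this, write the density as a ratio. Its numerator is a point probability of the total count of the other experts, a Poisson variable with mean at least $N/2-O(1)$. It is therefore at most $CN^{-1/2}$. Its denominator is the probability that a Poisson variable with mean $N-O(1)$ equals $N-m$, which is at least $cN^{-1/2}$.

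### 3.4 Efficiency when the test point is an inducing point

In this and the next subsection, every stochastic bound involving $g$ is uniform over the set $\mathcal G$ in (4).

**Proposition 8** *Under Assumption 1, let $x^*\in\mathcal T_0$ be an inducing point of every expert. If $p\to\infty$ and $\tau=o(N^{-\nu/D})$, then*

$$\frac{v_\tau(x^*)}{v_{\rm full}(x^*)}\longrightarrow1\quad\text{in probability.}$$

**Proof** Take $x^*=0$ and let $X$ be the whole input set. For $g\in\mathcal G$, put $\phi=g-I_{X_p}g$, so that $\|\phi\|\le1$. We first prove that, for every fixed $K$ and $B=B_{Kb}$,

$$\max_{y\in X\cap B}|\phi(y)|=o_P(b^\nu).\tag{10}$$

The number $m$ of inputs in $B$ is $O_P(1)$. With probability tending to one, they belong to distinct experts other than expert $p$. Condition on these inputs $y_1,\dots,y_m$ and their owners. We may assume that $m$ is bounded and that $y_j$ belongs to expert $j$. Put $Z_i=X_i\setminus B$.

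We use only experts $1,\dots,m$, expert $p$, and two further disjoint groups of $\lfloor p/5\rfloor$ experts each. By Poissonization, we may treat their sets $Z_i$ as independent Poisson processes outside $B$. Below, $Z$ denotes any one of $Z_1,\dots,Z_m,Z_p$. Note that $b/h=p^{-1/D}\to0$.

*Step 1: removing the nearest input.* Lemmas 6 and 7, applied to the first group, give

$$I_Zg(0)=O_P(b^\nu).\tag{11}$$

By (1), the report of expert $j$ is

$$I_{Z_j}g(0)+\gamma_{Z_j}(0,y_j)\{g(y_j)-I_{Z_j}g(y_j)\},$$

and its modulus is at most $\tau$. By Lemma 5, $\gamma_{Z_j}(0,y_j)=1+o_P(1)$. Thus (11) shows that the term in braces is $O_P(b^\nu)$. Replacing the coefficient by one now gives

$$g(y_j)=I_{Z_j}g(y_j)-I_{Z_j}g(0)+o_P(b^\nu).$$

Put $u_j=I_{Z_j}g-I_{Z_p}g$. Since $Z_p=X_p$ and $|I_{X_p}g(0)|\le\tau$, we obtain

$$\phi(y_j)=u_j(y_j)-u_j(0)+o_P(b^\nu).\tag{12}$$

*Step 2: bounding $u_j$ at an intermediate scale.* Put

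$$\delta=(b/h)^{1/(\nu+2)},\qquad r=\delta h,$$

so that $r/h\to0$ and $b/r=\delta^{\nu+1}\to0$. In the second group, keep the experts having exactly one input in $B_r$. With probability tending to one, there are at least $q=\lfloor cp\delta^D\rfloor$ of them, and $q\to\infty$.

Their sub-datasets are independent copies of $Z'\cup\{y\}$. Here $Z'$ is Poisson outside $B_r$, and $y$ is independent of $Z'$, with law $\pi$ conditioned on $B_r\setminus B$. By (1) and Lemmas 5 and 6, their reported functionals satisfy $W_0=O_P(1)$.

Draw an auxiliary point $y$ from the same law, independently of everything else. Since $Z$ misses $B_r$ with probability tending to one, Lemma 7 gives

$$I_{Z\cup\{y\}}g(0)=O_P((b/\delta)^\nu).$$

Subtracting (11) and using (1) and Lemma 5, we find

$$g(y)-I_Zg(y)=O_P((b/\delta)^\nu).$$

Taking the difference for $Z=Z_j$ and $Z=Z_p$ gives $u_j(y)=O_P((b/\delta)^\nu)$.

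Fix a degree $M$ with $M+1>\max\{\nu(\nu+2),\,2\nu+D/2\}$. By domination, the last bound remains true when $y$ is conditioned to lie in a given subcube of $B_r$. Drawing one point in each subcube produces a norming set of degree $M$ on which $u_j=O_P((b/\delta)^\nu)$.

*Step 3: passing to the gradient.* We have $\|u_j\|\le2$. By Lemmas 3 and 5, the derivatives of $u_j$ of order $M+1$ are $O_P(h^{\nu-M-1})$ on $B_r$. Its Taylor polynomial $P$ of degree $M$ therefore satisfies

$$\sup_{B_r}\big(|u_j-P|+r|\nabla(u_j-P)|\big)=O_P(h^\nu\delta^{M+1})=O_P(b^\nu).$$

The norming set from Step 2 gives $\sup_{B_r}|P|=O_P((b/\delta)^\nu)$. Hence $r\sup_{B_r}|\nabla u_j|=O_P((b/\delta)^\nu)$, and

$$u_j(y_j)-u_j(0)=O_P\Big(\frac br\Big(\frac b\delta\Big)^\nu\Big)=O_P(\delta b^\nu).$$

Together with (12), this proves (10).

*Step 4: comparing with full GPR.* We return to the original, unconditioned model. Given $\varepsilon>0$, choose $K_0$ so that $X\cap B_{K_0b}$ is norming with probability at least $1-\varepsilon$. By (10) and Lemma 2(a), with probability at least $1-\varepsilon-o(1)$,

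$$|\phi(x)|\le C_\varepsilon b^\nu(1+|x|/b)^{\nu_1}\quad\text{for all }x.$$

Write $I_X\phi(0)=\sum_xw_x\phi(x)$. Lemma 6 for the $N$-regular set $X$ gives

$$W:=\sum_x|w_x|(1+|x|/b)^{\nu_2}=O_P(1).$$

Splitting the sum at $|x|=Kb$, we obtain on the same event

$$|I_X\phi(0)|\le W\Big(\max_{X\cap B_{Kb}}|\phi|+C_\varepsilon b^\nu K^{\nu_1-\nu_2}\Big).$$

Letting $N\to\infty$ and then $K\to\infty$ shows that $I_X\phi(0)=o_P(b^\nu)$.

Since $X_p\subset X$, we have $I_Xg=I_X\phi+I_{X_p}g$. Therefore

$$|g(0)|\le\|e_X^0\|+|I_X\phi(0)|+\tau=\|e_X^0\|+o_P(b^\nu).$$

By Lemma 5, $b^\nu=O_P(\|e_X^0\|)$. The statement follows from (4) and $v_\tau\ge v_{\rm full}$. □

**Corollary 9** *Under Assumption 1 and $p\to\infty$, NPAE and the options BT, BT+OT, and BT+NT of NAE-IP are asymptotically efficient at every $x^*\in\mathcal T_0$. Their mean squared error has exact order $N^{-2\nu/D}$ in probability.*

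No relation between $p$ and $n$ is required. The corollary covers $p=\lfloor\log N\rfloor$ as well as sub-datasets of bounded expected size.

### 3.5 Optimality when one sketch serves all test points

Let $\mathcal T\subset\mathcal T_0$ be a test cube whose radius $\varrho$ may depend on $N$. We model the options AT and NT by letting each expert draw its own inducing points from $\mathcal T$.

**Proposition 10** *Under Assumption 1, let $x^*$ and the $N_u$ inducing points be uniform on $\mathcal T$, mutually independent, and independent of the training data. Suppose that $N_u\to\infty$ and $N\varrho^D\to\infty$, and put*

$$a=\max\{N^{-1/D},\ \varrho N_u^{-1/D}\}.$$

*(a) NAE-IP satisfies $v_\tau(x^*)=O_P(a^{2\nu})$ for $\tau\le a^\nu$.*

*(b) Let $A\in\mathbb R^{N_u\times N}$ be any sketching matrix chosen from the inputs and $\mathcal T$, without knowledge of $x^*$. Then $a^{2\nu}=O_P(\operatorname{Var}[f(x^*)\mid Az])$.*

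**Proof** (a) The assumptions imply $a/\varrho\to0$. Let $B=B_{Ka}(x^*)$, with $K$ large and fixed. By Lemma 2(a) and (4), it suffices to find, with probability arbitrarily close to one, a point in each subcube of $B$ at which $g=O_P(a^\nu)$. Passing to subsequences, we consider two cases.

Suppose first that $h=O(a)$. Every subcube contains an inducing point, except with probability $Ce^{-cK^D}+o(1)$. Select one in each subcube without looking at the inputs. If the selected point $\eta$ belongs to expert $i$, Lemma 5 gives

$$|g(\eta)|\le\tau+\|e_{X_i}^\eta\|=O_P(a^\nu).$$

Suppose now that $a/h\to0$. Then $p=(h/b)^D\to\infty$, and we keep $\lfloor p/2\rfloor$ experts and Poissonize. Fix $\varepsilon\in(0,1/2)$ and take $\theta$ from Lemma 5. Constants in the rest of (a) may depend on $\theta$.

If $\varrho\le\theta h$, put $U=\mathcal T$. Otherwise, cut $\mathcal T$ into congruent cubes of radius between $\theta h/2$ and $\theta h$, and let $U$ be the one containing $x^*$. Condition on $U$. Then $x^*$ is uniform on $U$, and $B\subset U$ with probability tending to one.

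If $U=\mathcal T$, every expert has an inducing point in $U$. Otherwise, the expected number of such experts is at least $c\min\{p,N_u(h/\varrho)^D\}$. In either case, with probability tending to one, we can select two disjoint groups of $q=\lfloor c(h/a)^D\rfloor$ such experts. For each, keep its first inducing point in $U$. These points are uniform on $U$ and independent of the inputs.

Lemmas 6 and 7, applied to the first group, give

$$I_Zg(y)=O_P(a^\nu)\tag{13}$$

whenever $Z$ is Poisson, $y$ is uniform on $U$, and they are independent of each other and of that group.

Fix a subcube of $B$. In the second group, the expected number of experts whose only input in $B$ lies in this subcube is at least $cqn(Ka)^D\ge cK^D$. Such an expert therefore exists except with probability $e^{-cK^D}$. Write the sub-dataset of the first one as $Z\cup\{y\}$ with $y\in B$, and let $\eta$ be its inducing point.

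The set $Z$ is Poisson outside $B$, and $n\pi(B)\to0$. So with probability tending to one, it coincides with a Poisson process independent of $(x^*,y,\eta)$. Given $x^*$, the density of $y$ is at most $C/\operatorname{vol}B$ on $B$. After averaging over $x^*$, it is at most $C/\operatorname{vol}U$. By domination, (13) applies to both $(Z,y)$ and $(Z,\eta)$.

By Lemma 5, $\gamma_Z(\eta,y)\ge1/2$ except with probability $\varepsilon+o(1)$. On that event, (1) gives

$$g(y)=I_Zg(y)+\frac{I_{Z\cup\{y\}}g(\eta)-I_Zg(\eta)}{\gamma_Z(\eta,y)}=O_P(a^\nu).$$

The number of subcubes is fixed, so choosing $\varepsilon$ small and then $K$ large proves (a).

(b) The variance is at least $v_{\rm full}(x^*)$, so Lemma 5 accounts for the term $N^{-1/D}$. For the other term, we use the classical bump-function argument (see Ritter 2000).

Given $\varepsilon\in(0,1)$, let $m=\lceil(2N_u/\varepsilon)^{1/D}\rceil$. Generate $x^*$ by choosing uniformly among the $m^D$ points $y_j$ of a uniformly shifted grid in $\mathcal T$ with spacing $t=2\varrho/m$. Take disjointly supported cutoffs $\zeta_j$ at scale $t$, with $\zeta_j(y_j)=1$ and support in $B_{t/3}(y_j)$. By (F2),

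$$\Big\|\sum_jw_j\zeta_j\Big\|^2\le Ct^{-2\nu}w^{\mathrm T}w.$$

The vectors $w$ for which the sketch of this function vanishes form a subspace of codimension at most $N_u$. Let $\Pi$ be the orthogonal projector onto it. Taking for $w$ the $j$th column of $\Pi$ and using equality in (4), we see that the conditional variance at $y_j$ is at least $ct^{2\nu}\Pi_{jj}$. Since $\sum_j(1-\Pi_{jj})\le N_u$, the fraction of indices with $\Pi_{jj}<1/2$ is at most $\varepsilon$. □

Part (b) includes the optimal unconstrained sketch of Nakai-Kasai and Tanaka (2022, Proposition 2), computed for any prescribed test set in $\mathcal T$. At a new test point, the block structure and the random choice of inducing points therefore cost nothing in order.

## 4 Comparison with the best expert

### 4.1 Random allocation

The bound (3) misses the true error by a power of $p$.

**Proposition 11** *Under the conditions of Proposition 8, for every $\varepsilon>0$,*

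$$\Pr\Big(\min_i\|e_{X_i}^{x^*}\|^2\ge p^{2(\nu-1)/D-\varepsilon}\,v_{\mathcal A}(x^*)\Big)\to1 .$$

**Proof** Take $x^*=0$. For each $X_i$, form the function $\varphi_0$ and the product $\Lambda_0^{(i)}$ from the proof of Lemma 6. Testing $e_{X_i}^0$ against $\varphi_0$ and using (8) gives

$$\|e_{X_i}^0\|\ge ch^\nu/\Lambda_0^{(i)}.$$

By (9), $\max_i\Lambda_0^{(i)}=O_P(p^{1/t})$ for every $t<D$. By Corollary 9, $v_{\mathcal A}=O_P(h^{2\nu}p^{-2\nu/D})$. Choosing $t$ close to $D$ proves the claim. □

### 4.2 Designed inputs

Without random inputs and allocation, (3) can be sharp in order, however smooth the process is.

**Proposition 12** *Let $\nu>1$, let $m$ be a large even integer, and put $p=m^D$ and $N=2p$. There are $p$ two-point sub-datasets in $B_1$, not necessarily disjoint, for which NPAE at $x^*=0$ satisfies*

$$cN^{-2/D}\le v_{\mathcal A}(0)\le\min_i\|e_{X_i}^0\|^2\le CN^{-2/D},\qquad v_{\rm full}(0)\le CN^{-2\nu/D}.$$

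**Proof** Cut $B_1$ into $m^D$ congruent cubes and give one center $x$ to each expert. Then $|x|\ge1/m$, with equality for the centers nearest to $0$. Whatever the second inputs are, Lemma 2(a) gives the bound on $v_{\rm full}$. The bound on the best expert follows from $|\nabla g|\le C\|g\|$.

Choose $g\in\mathcal H$ with $\|g\|\le C$ and $g(y)=\theta/m-y^{\mathrm T}y$ on $B_1$, where $\theta\in(0,1)$ is small. For a center $x$, let the second input $x'$ move along the segment from $0$ to $-x/|x|$. The report

$$I_{\{x,x'\}}g(0)=wg(x)+w'g(x')$$

is continuous along this segment, with

$$w=\frac{k(x)-k(x')k(x'-x)}{1-k(x'-x)^2},\qquad w'=\frac{k(x')-k(x)k(x'-x)}{1-k(x'-x)^2}.$$

At $x'=0$, the report equals $g(0)>0$.

At the other end, $|x'|=1$ and $x'-x=(1+|x|)x'$. The function $k$ is positive and decreases along rays, with derivative bounded away from zero on $\{1\le|y|\le2\}$. Hence $0<w\le C$ and $w'\ge k(x')-k(x'-x)\ge c/m$. Since $g(x)\le\theta/m$ and $g(x')\le-1/2$, the report is negative for a sufficiently small fixed $\theta$.

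Each expert can therefore be given a second input at which its report on $g$ vanishes. Equality in (4) yields $v_{\mathcal A}(0)\ge g(0)^2/\|g\|^2\ge cm^{-2}$. □

## 5 Conclusion

We have determined what the sketch of NAE-IP retains for noiseless Matérn data under random allocation. One report per expert reproduces full GPR at the test point up to a vanishing fraction of its error. Random inducing points give a sketch of optimal order for a whole test region. Both results come from the joint information in many reports, which bounds based on a single expert do not capture.

The results concern accuracy, and we claim no computational advantage over local kriging on the raw observations. They hold in probability, at interior test points, and for a known covariance function. We have not treated noisy observations, the squared exponential function, or smoothness other than half-integers in one dimension. The proofs also compare sub-datasets whose sizes differ by one, so partitions into exactly equal parts require a further argument. Determining the rate at which $v_{\mathcal A}/v_{\rm full}$ tends to one is left for future work.
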